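# Globally Convergent and Nearly Efficient Kalman Filtering from a Single Persistently Exciting Bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of position, velocity and attitude from an unbiased inertial measurement unit, one vector observation and the bearing of one landmark. The motion is bounded, stays away from the landmark and has a persistently exciting bearing. With exact measurements, a forward-complete solution of the extended Kalman filter (EKF) for the linear body-frame model converges if and only if its range estimate is bounded and the ratio of estimated to true range has lower limit above 1/2. This constant is sharp when periodic weights are allowed. We then modify the measurement Jacobian, using one additional scalar state and known bounds on the range. The resulting filter converges from every initial condition and coincides with the EKF after a finite time. Under sufficiently small white noise on all sensors, a suitable tuning keeps its normalized mean-square error within any prescribed margin of the Cramér–Rao bound at all large times.

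## I. Introduction

A vehicle without satellite positioning can correct the drift of its inertial measurement unit (IMU) by observing the directions of landmarks. Benahmed and Berkane [1] showed that one bearing and one vector observation suffice to recover position, velocity and attitude, provided the bearing is persistently exciting (PE). Like the observers in [2]–[4], theirs is *pseudolinear*: the measured bearing is placed in the output matrix of a linear system, and a Riccati observer then converges globally.

This construction has a statistical cost. Bearing noise enters the output matrix and biases the estimate [6]. A marked shrinkage of the estimated speed was recently reported for a related Riccati observer [7]. The EKF evaluates its output matrix at the *predicted* bearing and avoids this mechanism, but it has long been known to diverge on bearing problems [5]. The designer therefore appears to choose between global convergence and accuracy.

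Remedies from target tracking include instrumental variables and bias compensation [8], [9], modified polar coordinates [10], and the modified-gain EKF [11], which factors the bearing innovation exactly through the state error. General analyses of the noisy EKF assume a small initial error, a nearly linear model or a strongly injective output [12], [13]. In the deterministic setting, global and local properties can be combined by adding a second, globally convergent observer [14], [15]. Closest to our design, [16] drives a scalar parameter of the EKF by the innovation and obtains global convergence. That result concerns systems observable for every input, which the single-bearing system is not.

This paper shows that a single filter can have both properties. We use the model and PE condition of [1], for bounded motions that stay away from the landmark. "EKF" always refers to that model, in which gravity and the observed vector are unconstrained states.

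1. With exact data, an EKF solution with a bounded range estimate converges exactly when the ratio of estimated to true range has lower limit above 1/2 (Theorem 1). With periodic weights allowed, no smaller constant works (Proposition 1).
2. Given bounds on the range, one scalar state that adjusts the range in the Jacobian, together with a regularization at zero range, makes the filter globally convergent. The modification switches itself off in finite time (Theorem 2).
3. Under small white noise, and from any initial condition, this filter approaches the Cramér–Rao bound of the rigid-body problem with the exact constant, uniformly over large times (Theorem 3). The expectation includes the paths on which the filter temporarily loses track.

To our knowledge, none of these statements is available in the works above. The number 1/2 is the classical gain margin of Riccati observers [17], [2]. It appears because the whole linearization error of a bearing is a scalar gain error. The log-determinant term in our stochastic analysis is borrowed from least-squares theory [18].

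Section II collects the tools and Section III states the problem. Section IV proves the three theorems. Section V constructs motions on which the EKF fails, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean and induced norms, $|z|_N^2=z^\top Nz$, and $b^+=\max\{b,0\}$. The vectors $e_i$ form the canonical basis, $[z]_\times y=z\times y$, and $\Pi_z=I_3-zz^\top$ for a unit vector $z$. The positive constants $c,C$ may change from line to line.

### A. Riccati Equations

Consider

$$\dot P=AP+PA^\top+V-PJP \tag{1}$$

with bounded continuous coefficients and $V,J\succeq0$. Let $\phi$ be the transition matrix of $A$.

**Definition 1.** The pair $(A,J)$ is *uniformly observable* if, for some $T,c>0$ and all $t\ge T$,

$$\mathcal W(t):=\int_{t-T}^t\phi(\tau,t)^\top J(\tau)\phi(\tau,t)\,d\tau\succeq cI. \tag{2}$$

The pair $(A,G)$ is *uniformly controllable* if, on every interval of some fixed length, uniformly bounded inputs $f$ steer $\dot\xi=A\xi+Gf$ from zero to every unit vector.

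If both properties hold, $V=GG^\top$ and $P(0)\succeq0$, then $P$ is bounded and $A-PJ$ is uniformly exponentially stable [19].

Along $\dot\zeta=-A^\top\zeta+J\varphi$, the derivative of $\zeta^\top P\zeta$ is $|\zeta|_V^2+|\varphi|_J^2-|P\zeta-\varphi|_J^2$. Hence $\zeta(t_0)=0$ implies

$$\zeta(t)^\top P(t)\zeta(t)\le\int_{t_0}^t\big(|\zeta|_V^2+|\varphi|_J^2\big)d\tau. \tag{3}$$

Suppose that (2) holds at one time $t$. The input

$$\varphi(\tau)=\phi(\tau,t)\mathcal W(t)^{-1}\ell \tag{4}$$

steers $\zeta(t-T)=0$ to $\zeta(t)=\ell$, with $|\zeta|+|\varphi|\le C|\ell|$. Thus $P(t)\preceq CI$, whatever the value of $P(t-T)$.

### B. The van Trees Inequality

Let $dy=\mu_\vartheta(\tau)d\tau+\varepsilon\,dW$, where $W$ is a standard Brownian motion and $\vartheta\mapsto\mu_\vartheta\in L^2$ is $C^1$ on $[-l,l]$. Put $\mathcal I(\vartheta)=\int|\partial_\vartheta\mu_\vartheta|^2d\tau$. Every estimator $\hat\Psi$ of a $C^1$ function $\Psi(\vartheta)$ satisfies [20]

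$$\big\langle\mathbb E_\vartheta(\hat\Psi-\Psi)^2\big\rangle\ge\frac{\varepsilon^2\langle\Psi'\rangle^2}{\langle\mathcal I\rangle+\pi^2\varepsilon^2/l^2}, \tag{5}$$

where the brackets denote the average under the density $l^{-1}\cos^2(\pi\vartheta/2l)$.

## III. Problem Formulation

Place the inertial origin at the landmark. The vehicle obeys

$$\dot p^{\mathcal I}=v^{\mathcal I},\qquad \dot v^{\mathcal I}=g^{\mathcal I}+Ra,\qquad \dot R=R[\omega]_\times .$$

The gravity $g^{\mathcal I}$ and a second vector $m^{\mathcal I}$ are known constants. Let $p,v,g,m$ be the body-frame vectors $R^\top p^{\mathcal I},\dots,R^\top m^{\mathcal I}$, and let $r=|p|$. The sensors provide $\omega$, $a$, $m$ and the bearing $\eta=p/r$. As in [1], the state $x=(p,v,g,m)\in\mathbb R^{12}$ satisfies

$$\dot x=Ax+Ba,\qquad A=\bar A-I_4\otimes[\omega]_\times, \tag{6}$$

where $\bar Ax=(v,g,0,0)$ and $Ba=(0,a,0,0)$. Define $E,F$ by $Ex=p$ and $Fx=m$. The following assumptions hold throughout.

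**Assumption 1.** The signals $\omega,\dot\omega,a,v$ are continuous and bounded, and $0<r_-<\inf r\le\sup r<r_+$ for some constants $r_\pm$.

**Assumption 2.** $g^{\mathcal I}\times m^{\mathcal I}\ne0$.

**Assumption 3 (PE).** For some $\delta,\mu>0$ and all $t\ge0$, one has $\delta^{-1}\int_t^{t+\delta}\Pi_{R\eta}\,d\tau\succeq\mu I_3$.

By [1, Lemma 1], Assumption 3 makes $(A,J_0)$ uniformly observable, where $J_0=E^\top\Pi_\eta E+F^\top F$. We fix a corresponding window $T$. Under Assumption 2, the algebraic reconstruction in [1] expresses $R$ as a polynomial in $(g,m)$. The entries of $R$, $p^{\mathcal I}$ and $v^{\mathcal I}$ are therefore polynomials in $x$, and it suffices to estimate $x$.

Let $\hat p=E\hat x$ and $\hat r=|\hat p|$. For a constant $r_0\in[0,r_-)$, put

$$u=\frac{\hat p}{\max\{\hat r,r_0\}},\qquad N=I_3-uu^\top .$$

Given a continuous signal $\rho>0$, we consider the filter formed by (1), with $P(0)\succ0$, and

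$$\begin{aligned}
\dot{\hat x}&=A\hat x+Ba+Ph,\\
h&=q\rho^{-2}E^\top N(\rho\eta-\hat p)+q_mF^\top(m-F\hat x),\\
J&=q\rho^{-2}E^\top NE+q_mF^\top F.
\end{aligned} \tag{7}$$

The weights $q(t),q_m(t)$ are continuous and lie between positive constants. The weight $V$ is bounded, continuous in $t$, Lipschitz in $\hat x$, and satisfies $V\succeq\nu I$ for some $\nu>0$.

If $\hat r\ge r_0$ and $\rho=\hat r$, then $N\hat p=0$ and $N/\rho$ is the Jacobian of $p/|p|$ at $\hat p$. In particular, **the EKF** is the case $r_0=0$, $\rho=\hat r$, which is defined while $\hat p\neq0$.

Multiplying $x,\hat x$ by $I_4\otimes R$, rotating the measurements and conjugating $P,V$ preserves the form of these equations and replaces $A$ by $\bar A$. In the proofs we therefore take $A=\bar A$, with $g,m$ constant.

## IV. Main Results

Define

$$\tilde x=x-\hat x,\quad S=P^{-1},\quad \mathcal L=\tilde x^\top S\tilde x,\quad \lambda=\frac{\nu}{\operatorname{tr}P},\quad s=|\eta|_N .$$

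Then $|S\tilde x|_V^2\ge\nu|S\tilde x|^2\ge\lambda\mathcal L$. Also $s^2=1-(u^\top\eta)^2$, so for $\hat r\ge r_0$ the number $s$ is the sine of the angle between the predicted and true bearings.

### A. The Half-Range Law

**Lemma 1.** Along (7), $\dot{\mathcal L}=-|S\tilde x|_V^2-q_m|F\tilde x|^2+\Xi$, where

$$\Xi=q\rho^{-2}\big[(r-\rho)^2s^2-|\rho\eta-\hat p|_N^2\big]. \tag{8}$$

If $\rho\ge r_0$, then

$$\Xi\le-q\rho^{-2}(r-r_0)(2\rho-r-r_0)\,s^2. \tag{9}$$

*Proof.* Equations (1) and (7) give $\dot{\mathcal L}=-|S\tilde x|_V^2+|\tilde x|_J^2-2\tilde x^\top h$. Since $E\tilde x-(\rho\eta-\hat p)=(r-\rho)\eta$, completing the square yields (8).

If $\hat r\ge r_0$, then $|\hat p|_N=0$. Otherwise $|\hat p|_N^2=\hat r^2(1-|u|^2)\le r_0^2s^2$. In both cases $|\hat p|_N\le r_0s$. Hence $|\rho\eta-\hat p|_N\ge(\rho-r_0)s$, which gives (9). ∎

The Riccati equation is driven by the predicted bearing, which is not assumed to be PE. It inherits excitation from the true bearing whenever $s$ is small.

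**Lemma 2.** Suppose that $\rho$ lies between positive constants. There are $\gamma,C>0$, independent of the initial condition, such that:

(i) $\operatorname{tr}S(t)\le\max\{\operatorname{tr}S(0),C\}$ for all $t$, and $\operatorname{tr}S(t)\le C$ for $t\ge1$;

(ii) if $t\ge T$ and $\int_{t-T}^ts^2d\tau\le\gamma$, then $P(t)\preceq CI$.

*Proof.* Item (i) follows by comparison from

$$\tfrac d{dt}\operatorname{tr}S\le2\operatorname{tr}S+\operatorname{tr}J-\tfrac\nu{12}(\operatorname{tr}S)^2 .$$

For (ii), the squared Frobenius norm of $N-\Pi_\eta$ is $1+|u|^4-2(u^\top\eta)^2\le2s^2$. Hence $J\succeq cJ_0-CsI$, and the Gramian of $(A,J)$ on $[t-T,t]$ is at least $(c-C\sqrt\gamma)I$. Take $\gamma$ small and apply (3) and (4). ∎

**Theorem 1.** Consider a solution of (1), (7) on $[0,\infty)$ with exact measurements. If $\rho$ is bounded and $\liminf_{t\to\infty}(2\rho-r)>r_0$, then $\tilde x\to0$ exponentially. In particular, a solution of the EKF defined on $[0,\infty)$ converges if and only if

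$$\sup_t\hat r(t)<\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\hat r(t)}{r(t)}>\frac12 .$$

*Proof.* After some time, $\rho$ lies between positive constants and Lemma 1 gives $\dot{\mathcal L}\le-\lambda\mathcal L-cs^2$. Thus $s^2$ is integrable, and Lemma 2(ii) bounds $P$ at all large times. Then $\lambda\ge c$, and $|\tilde x|^2\le|P|\mathcal L$ decays exponentially. For the converse in the EKF case, $\tilde x\to0$ implies $\hat r-r\to0$. ∎

### B. A Globally Convergent Filter

The condition of Theorem 1 involves the unknown range. However, $r\le\hat r+(\mathcal L\operatorname{tr}EPE^\top)^{1/2}$, so an upper estimate of $\mathcal L$ would provide a safe value of $\rho$. We generate such an estimate $b$ from the bearing mismatch. Assume that $r_\pm$ are known, let $\operatorname{sat}$ be the projection onto $[r_-,r_+]$, and set

$$\begin{aligned}
\dot b&=-\lambda b+8\beta\,(1-u^\top\eta),&\qquad \beta&=(r_+/r_-)^2\sup q,\\
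\rho&=\operatorname{sat}\max\Big\{\hat r,\ 2\sqrt{b^+\operatorname{tr}EPE^\top}\Big\},& r_0&=r_-/6 .
\end{aligned} \tag{10}$$

We call (1), (7), (10) the *guarded filter*. It does not use the constants $\delta,\mu$.

Its coefficients are locally Lipschitz, because the saturation removes the singularity of the square root. On compact time intervals, $P$ is bounded by the solution of (1) with $J=0$, and $S$ is bounded by Lemma 2(i). The remaining equations have linear growth, so all solutions are forward complete.

The inequality $\mathcal L\le b$ need not hold initially. The next lemma shows that, when it fails, the growth of $b$ compensates for that of $\mathcal L$.

**Lemma 3.** Let $c_0=\frac5{36}(r_-/r_+)^2\inf q$. Let $\chi\in[0,1]$, with $\chi\ge1/2$ if $\mathcal L>b$. At every state of the guarded filter,

$$(1+\chi)\dot{\mathcal L}-\chi\dot b\le-|S\tilde x|_V^2-q_m|F\tilde x|^2-c_0s^2+\chi\lambda(b-\mathcal L). \tag{11}$$

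*Proof.* We have $|S\tilde x|_V^2\ge\lambda\mathcal L$ and $s^2\le2(1-u^\top\eta)$. It therefore suffices to prove

$$(1+\chi)\Xi-4\chi\beta s^2\le-c_0s^2 .$$

If $\mathcal L\le b$, then $r\le\hat r+(b\operatorname{tr}EPE^\top)^{1/2}$, so $\rho\ge2r/3$. Since $r_0\le r/6$, inequality (9) gives $\Xi\le-c_0s^2$.

If $\mathcal L>b$, then $1+\chi\le3\chi$, and (8) gives $\Xi\le\beta s^2$. The left side is then at most $-\chi\beta s^2\le-c_0s^2$. ∎

**Theorem 2.** With exact measurements and any initial condition $\hat x(0)$, $P(0)\succ0$, $b(0)$, the error of the guarded filter converges exponentially to zero. The rate can be chosen independently of the initial condition. After a finite time, $(\hat x,P)$ obeys exactly the EKF equations.

*Proof.* Let $U_0=\mathcal L+(\mathcal L-b)^+\ge0$. Taking for $\chi$ the indicator of $\{\mathcal L>b\}$ in (11), we obtain almost everywhere

$$\dot U_0\le-\lambda U_0-c_0s^2 .$$

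Thus $s^2$ is integrable. By Lemma 2(ii), eventually $P\preceq CI$ and $\lambda\ge c$, with constants independent of the initial condition. Hence $|\tilde x|^2\le|P|U_0$ decays exponentially.

It follows that $u-\eta\to0$, and then $b\to0$. By Assumption 1, eventually $r_-<\hat r<r_+$ and $\rho=\hat r$. ∎

**Remark 1 (Memoryless Variant).** Fix $r_0\in(0,r_-)$. By Theorem 1, global convergence also holds if $\rho$ is simply $\hat r$ clipped to a compact interval whose lower end exceeds $(r_++r_0)/2$. When the range varies by a factor of two or more, this clipping may never become inactive. The state $b$ removes that defect.

### C. Accuracy under Sensor Noise

Keep the motion deterministic, and let the sensors deliver

$$\begin{aligned}
dy_\omega&=\omega\,dt+\varepsilon\sigma_\omega\,dW_\omega,&\qquad dy_a&=a\,dt+\varepsilon\sigma_a\,dW_a,\\
dy_\eta&=\eta\,dt+\varepsilon q^{-1/2}dW_\eta,& dy_m&=m\,dt+\varepsilon q_m^{-1/2}dW_m .
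\end{aligned} \tag{12}$$

Here $\sigma_\omega,\sigma_a,q,q_m$ are positive constants, and the noises are independent standard Brownian motions in $\mathbb R^3$.

The guarded filter is affine in $(\omega,a,\eta,m)$, so it can be driven by (12). The gyroscope integral is taken in the Stratonovich sense, so that it acts as a rotation. The other integrals are taken in the Itô sense. Define

$$\Gamma_j=-\sigma_\omega I_4\otimes[e_j]_\times,\qquad G(x)=\begin{bmatrix}\Gamma_1x&\Gamma_2x&\Gamma_3x&\sigma_aB\end{bmatrix}.$$

We use the weights $q,q_m$ of (12) and

$$V=G(\bar x)G(\bar x)^\top+\nu I, \tag{13}$$

where $\bar x$ is the projection of $\hat x$ onto a known ball, centered at zero, that contains the true trajectory.

Let $J_*=qr^{-2}E^\top\Pi_\eta E+q_mF^\top F$. Let $P_*$ solve (1) with weights $G(x)G(x)^\top$ and $J_*$, starting from $P_*(0)=0$. For a real polynomial $\psi(x)$, such as an entry of $R$, $p^{\mathcal I}$ or $v^{\mathcal I}$, put

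$$\mathrm{CR}_\psi(t)=\ell^\top P_*(t)\ell,\qquad \ell=\nabla\psi(x(t)).$$

Then $\varepsilon^2\mathrm{CR}_\psi$ is the Cramér–Rao bound when the initial state is known exactly. Part (ii) below establishes it as a lower bound in the local minimax sense.

**Theorem 3.** Fix the motion, the constants in (12) and the polynomial $\psi$. There is a constant $C$, and for each $\nu\in(0,1]$ there are $C_\nu,\varepsilon_\nu>0$, with the following properties.

(i) Let $\varepsilon\le\varepsilon_\nu$. For every deterministic initial condition of the guarded filter with tuning (13), and all sufficiently large $t$,

$$|\mathbb E\,\psi(\hat x)-\psi(x)|\le C_\nu\varepsilon^2,\qquad \mathbb E|\psi(\hat x)-\psi(x)|^2\le\varepsilon^2\big(\mathrm{CR}_\psi(t)+C\sqrt\nu+C_\nu\varepsilon\big).$$

(ii) Let $\varepsilon\le1/C$ and $t>0$. For every estimator of $\psi(x(t))$ based on the data on $[0,t]$, there is a motion with the same initial state, and with inputs $(\omega,a)$ uniformly within $C\varepsilon^{2/3}$ of the given ones, on which its mean-square error is at least

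$$\varepsilon^2\big(\mathrm{CR}_\psi(t)-C\varepsilon^{2/3}\big).$$

The time from which (i) holds may depend on $\varepsilon$, $\nu$ and the initial condition.

*Proof.* The change of frame in Section III preserves the law of the noises. Write $G=G(x)$, $W=(W_\omega,W_a)$, $W'=(W_\eta,W_m)$ and

$$L=\begin{bmatrix}q^{1/2}\rho^{-1}E^\top N&q_m^{1/2}F^\top\end{bmatrix},\qquad LL^\top\preceq J .$$

With $h$ evaluated at the true $\eta,m$, the filter satisfies

$$\begin{aligned}
d\tilde x&=(\bar A\tilde x-Ph)dt+\varepsilon\textstyle\sum_{j=1}^3\Gamma_j\tilde x\circ dW_j-\varepsilon G\,dW-\varepsilon PL\,dW',\\
dP&=(\bar AP+P\bar A^\top+V-PJP)dt+\varepsilon\textstyle\sum_{j=1}^3(\Gamma_jP-P\Gamma_j)\circ dW_j,\\
db&=\big(-\lambda b+8\beta(1-u^\top\eta)\big)dt-8\beta\varepsilon q^{-1/2}u^\top dW_\eta .
\end{aligned} \tag{14}$$

In Steps 1–4, constants may depend on $\nu$ but not on the initial condition.

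*Step 1: a supermartingale.* Let $dQ=\varepsilon\sum_j\Gamma_jQ\circ dW_j$ with $Q(0)=I$. The matrix $Q$ is orthogonal and commutes with $\bar A$. Pathwise, $Q^\top PQ$ solves (1) with weights $Q^\top VQ$ and $Q^\top JQ$. Lemma 2(i) and forward completeness therefore remain valid.

Lemma 2(ii) also remains valid, with a smaller $\gamma$, on any window where the oscillation of $Q$ is at most $\gamma$. Indeed, after conjugation by $Q(t)$, the Gramian changes by at most $C\gamma$.

Since $\sum_j\Gamma_j^2=-2\sigma_\omega^2I$, we have

$$d(Q^\top\tilde x)=Q^\top\big[(\bar A\tilde x-Ph-\varepsilon^2\sigma_\omega^2x)dt-\varepsilon G\,dW-\varepsilon PL\,dW'\big].$$

Let $\dot{\mathcal L}$ denote the expression in Lemma 1. Itô's formula gives

$$\begin{aligned}
d\mathcal L={}&\big[\dot{\mathcal L}+\varepsilon^2(\operatorname{tr}G^\top SG+\operatorname{tr}L^\top PL-2\sigma_\omega^2x^\top S\tilde x)\big]dt\\
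&-2\varepsilon\tilde x^\top(SG\,dW+L\,dW').
\end{aligned}$$

Set $D=|S\tilde x|^2+|F\tilde x|^2+s^2+\lambda U_0$. Since $|E\tilde x|_N\le(r+r_0)s$, the quadratic variations of $\mathcal L$ and $b$ grow at rate at most $C\varepsilon^2(1+D)$.

Smooth $U_0$ by putting

$$U=\mathcal L+\varepsilon\log\big(1+e^{(\mathcal L-b)/\varepsilon}\big),\qquad \chi=\big(1+e^{(b-\mathcal L)/\varepsilon}\big)^{-1}.$$

Then $U_0\le U\le U_0+\varepsilon\log2$. The gradient of $U$ in $(\mathcal L,b)$ is $(1+\chi,-\chi)$, and its second derivatives are bounded by $1/\varepsilon$. This $\chi$ is admissible in Lemma 3 and satisfies $\chi(b-\mathcal L)\le\varepsilon-\frac12(\mathcal L-b)^+$. Also $\lambda\le\nu\operatorname{tr}S$. For small $\varepsilon$, the drift of $U$ is therefore at most

$$-cD+C\varepsilon(1+\operatorname{tr}S)+2\varepsilon^2\operatorname{tr}PJ .$$

The last term has no a priori bound. To absorb it, use $d\log\det P=(\operatorname{tr}SV-\operatorname{tr}PJ)dt$ and define

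$$Z=U/\varepsilon+\log\det P .$$

The drift of $Z$ is at most $-cD/\varepsilon+C(1+\operatorname{tr}S)$, and its quadratic variation grows at rate at most $C(1+D)$. Hence, for each $k\ge1$ and all small $\varepsilon$,

$$\exp\Big(kZ_t+\int_0^t\big[cD/\varepsilon-C_k(1+\operatorname{tr}S)\big]d\tau\Big) \tag{15}$$

is a nonnegative local supermartingale, and so a supermartingale. By Lemma 2(i), $\mathbb Ee^{kZ_t}$ is bounded on compact intervals.

*Step 2: time-uniform moments.* Fix $t\ge1$. Let $\mathcal E_1$ be the event that $Q$ oscillates by more than $\gamma$ on $[t,t+2T]$. This event is independent of the past at time $t$, and its probability tends to zero with $\varepsilon$, uniformly in $t$. The conditional Cauchy–Schwarz inequality and (15) with exponent $2k$ give, for small $\varepsilon$,

$$\mathbb E[e^{kZ_{t+2T}};\mathcal E_1]\le\tfrac14\mathbb Ee^{kZ_t}.$$

Let $\mathcal E_2=\{\int_t^{t+2T}D\,d\tau>K\varepsilon\}$. By (15), the same bound holds for $\mathcal E_2$ if $K$ is a large constant depending on $k$ but not on $\varepsilon$.

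Take $\varepsilon\le\gamma/K$. Outside $\mathcal E_1\cup\mathcal E_2$, Lemma 2(ii) gives $P\preceq CI$ and $\lambda\ge c$ on $[t+T,t+2T]$. At some time in this interval we then have $U_0\le CK\varepsilon$, and hence $Z\le z_0$ for a constant $z_0$. Apply optional stopping to (15) at the first time in $[t,\infty)$ at which $Z\le z_0$. This bounds the contribution of the remaining event by a constant. Altogether,

$$\mathbb Ee^{kZ_{t+2T}}\le\tfrac12\mathbb Ee^{kZ_t}+C_k . \tag{16}$$

For a process $Y$, write $Y=\mathcal O(\varepsilon^\alpha)$ if, for every $k$ and all small $\varepsilon$, its $L^k$ norm is bounded in time and has upper limit at most $C_k\varepsilon^\alpha$ as $t\to\infty$. Orders multiply by Hölder's inequality. They are preserved by Lebesgue and Itô integration against deterministic exponentially decaying kernels, by the Minkowski and Burkholder–Davis–Gundy inequalities.

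For $t\ge1$, the bound on $S$ gives $|P|\le C\det P\le Ce^Z$ and $\mathcal L/\varepsilon\le Ce^Z$. Thus (16) yields

$$P=\mathcal O(1),\qquad \tilde x=\mathcal O(\varepsilon^{1/2}). \tag{17}$$

*Step 3: the guard is rarely active.* The map $\hat p\mapsto u$ is Lipschitz, so $|u-\eta|\le|\tilde x|/r_0$. Let $dz=-z\,dt-8\beta\varepsilon q^{-1/2}u^\top dW_\eta$ with $z(0)=0$. Then $z=\mathcal O(\varepsilon)$, and

$$\tfrac d{dt}(b-z)=-\lambda(b-z)+(1-\lambda)z+8\beta(1-u^\top\eta).$$

The forcing is $\mathcal O(\varepsilon^{1/2})$. By the Cauchy–Schwarz inequality,

$$e^{-\int_\tau^t\lambda}\le2\Big(\int_\tau^t\lambda\Big)^{-2}\le\frac2{(t-\tau)^4}\Big(\int_\tau^t\lambda^{-1}\Big)^2 .$$

Since $\lambda^{-1}=\mathcal O(1)$, this kernel has $L^k$ norm at most $C_k\min\{1,(t-\tau)^{-2}\}$ for large $\tau$. Variation of constants gives $b=\mathcal O(\varepsilon^{1/2})$.

Now $\rho=\operatorname{sat}\hat r$ unless $4b\operatorname{tr}P>r_-^2$. Therefore

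$$|\rho-r|\le|\tilde x|+C(b\operatorname{tr}P)^2=|\tilde x|+\mathcal O(\varepsilon). \tag{18}$$

*Step 4: expansion of the error.* Let $P_\nu=S_\nu^{-1}$ solve (1) with weights $V_\nu=GG^\top+\nu I$ and $J_*$, starting from $I$. Both $P_\nu$ and $S_\nu$ are deterministic, and they are bounded by the argument of Lemma 2. The matrices

$$A_\nu=\bar A-P_\nu J_*,\qquad A_\nu'=-\bar A^\top-S_\nu V_\nu$$

are uniformly exponentially stable, with Lyapunov matrices $S_\nu$ and $P_\nu$ respectively. Let $L_*$ be $L$ with $(\rho,N)$ replaced by $(r,\Pi_\eta)$, so that $L_*L_*^\top=J_*$.

Suppose that $\tilde x=\mathcal O(\varepsilon^\alpha)$ with $\alpha\le1$. By (18), the differences $J-J_*$, $L-L_*$ and $V-V_\nu$ are $\mathcal O(\varepsilon^\alpha)$. Moreover,

$$|h-J_*\tilde x|\le C|\tilde x|\big(|\tilde x|+|\rho-r|\big)=\mathcal O(\varepsilon^{2\alpha}).$$

For $\hat r\ge r_0$, this follows from $N(\rho\eta-\hat p)=(\rho/r)NE\tilde x$. For $\hat r<r_0$, the left side is bounded and $|\tilde x|\ge r_--r_0$.

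The difference $\Delta=P-P_\nu$ satisfies

$$d\Delta=\big[A_\nu\Delta+\Delta A_\nu^\top-\Delta J_*\Delta+\mathcal O(\varepsilon^\alpha)\big]dt+\textstyle\sum_j\mathcal O(\varepsilon)\,dW_j .$$

Dropping the negative semidefinite term in the variation-of-constants formula gives $\Delta\preceq\mathcal O(\varepsilon^\alpha)$. The same argument for the inverse equations, using $A'_\nu$, gives $S-S_\nu\preceq\mathcal O(\varepsilon^\alpha)$. Since $-\Delta=P_\nu(S-S_\nu)P_\nu-\Delta S\Delta$, we conclude that $\Delta=\mathcal O(\varepsilon^\alpha)$.

Define the centered Gaussian process

$$dX=A_\nu X\,dt-G\,dW-P_\nu L_*\,dW',\qquad X(0)=0 .$$

By (14), $\tilde x-\varepsilon X$ solves a linear equation with matrix $A_\nu$, forcing $\mathcal O(\varepsilon^{2\alpha})$ and diffusion coefficient $\mathcal O(\varepsilon^{1+\alpha})$. It is therefore $\mathcal O(\varepsilon^{2\alpha})$. Starting from $\alpha=1/2$ in (17), we obtain $\tilde x=\mathcal O(\varepsilon)$. Repeating the argument with $\alpha=1$ gives $\tilde x=\varepsilon X+\mathcal O(\varepsilon^2)$. By Taylor's formula,

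$$\psi(x)-\psi(\hat x)=\varepsilon\,\ell^\top X+\mathcal O(\varepsilon^2). \tag{19}$$

The matrix $P_\nu$ solves the covariance equation of $X$ with the additional term $\nu I$. Hence $\mathbb EXX^\top\preceq P_\nu$.

*Step 5: comparison with $P_*$.* From here on, constants do not depend on $\nu$. Consider the fixed nine-dimensional subspace

$$\mathcal T=\{(\theta\times p+\xi_p,\ \theta\times v+\xi_v,\ \theta\times g,\ \theta\times m):\ \theta,\xi_p,\xi_v\in\mathbb R^3\}.$$

It contains the ranges of $\bar A$ and $G$, and hence that of $P_*$. By Assumptions 1 and 2, the coordinate map $(\theta,\xi_p,\xi_v)\mapsto\xi\in\mathcal T$ is bounded with bounded inverse. In these coordinates, $\dot\xi=\bar A\xi+Gf$ reads

$$\dot\theta=-\sigma_\omega f_\omega,\qquad\dot\xi_p=\xi_v,\qquad\dot\xi_v=-\theta\times a+\sigma_af_a .$$

This system is uniformly controllable, because $f_a$ can cancel $\theta\times a$. Uniform observability passes to the invariant subspace $\mathcal T$. By Section II-A, $P_*$ is bounded and $A_*=\bar A-P_*J_*$ is uniformly exponentially stable on $\mathcal T$.

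The range of $A_*$ lies in $\mathcal T$, so the component of any solution orthogonal to $\mathcal T$ is constant. The transition matrix of $A_*$ thus satisfies

$$|\phi_*(t,\tau)|\le C,\qquad|\phi_*(t,\tau)G(\tau)|\le Ce^{-c(t-\tau)}\qquad(t\ge\tau). \tag{20}$$

The difference $P_\nu-P_*$ solves (1) with coefficients $(A_*,\nu I,J_*)$. Fix $t\ge nT$. For each $i=0,\dots,n-1$, construct a solution of $\dot\zeta=-A_*^\top\zeta+J_*\varphi$ as follows.

- Before $t-(i+1)T$, set $\zeta=\varphi=0$.
- After $t-iT$, set $\varphi=0$ and $\zeta(\tau)=\phi_*(t,\tau)^\top\ell$.
- In between, steer from zero to $\phi_*(t,t-iT)^\top\ell$, using the input (4) for $(\bar A,J_*)$ minus $P_*\zeta$.

By (20), these $n$ solutions and inputs are bounded by $C|\ell|$. The inputs have disjoint supports. Applying (3) to their average gives

$$\ell^\top(P_\nu-P_*)(t)\,\ell\le C(\nu n+1/n)|\ell|^2 .$$

Take $n=\lceil\nu^{-1/2}\rceil$. Together with (19), this proves (i).

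*Step 6: the lower bound.* Fix $t$, and put $\zeta(\tau)=\phi_*(t,\tau)^\top\ell$ and $f=(f_\omega,f_a)=G^\top\zeta$. Let $x_\vartheta$ be the motion with the given initial state and with inputs $\omega+\vartheta\sigma_\omega f_\omega$ and $a+\vartheta\sigma_af_a$.

At $\vartheta=0$, the derivative $\xi=\partial_\vartheta x_\vartheta$ solves $\dot\xi=\bar A\xi+Gf$ with $\xi(0)=0$. The function $P_*\zeta$ solves the same problem, so $\xi=P_*\zeta$. Moreover, the derivative of $\zeta^\top P_*\zeta$ is $|f|^2+|\xi|_{J_*}^2$. For $\Psi(\vartheta)=\psi(x_\vartheta(t))$ and the observations (12), each scaled to have noise $\varepsilon\,dW$, we obtain

$$\mathcal I(0)=\int_0^t\big(|f|^2+|\xi|_{J_*}^2\big)d\tau=\mathrm{CR}_\psi(t)=\Psi'(0).$$

By (20), $|f(\tau)|\le Ce^{-c(t-\tau)}$. The transition matrix of the perturbed system is an orthogonal matrix times $e^{\bar A(\tau-\tau')}$, so it grows at most quadratically. Apply variation of constants in turn to $x_\vartheta-x$, $\partial_\vartheta x_\vartheta$ and $\partial^2_\vartheta x_\vartheta$. For $|\vartheta|\le1$, each is bounded at time $\tau$ by $Ce^{-c(t-\tau)}$.

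For small $|\vartheta|$ the perturbed range therefore exceeds $r_-$, and both $\mathcal I(\vartheta)$ and $\Psi'(\vartheta)$ lie within $C|\vartheta|$ of $\mathrm{CR}_\psi(t)$, uniformly in $t$. Now use (5) with $l=\varepsilon^{2/3}$, for which $\varepsilon^2/l^2=l$. The average risk is at least

$$\varepsilon^2\,\frac{[(\mathrm{CR}_\psi(t)-Cl)^+]^2}{\mathrm{CR}_\psi(t)+Cl}\ge\varepsilon^2\big(\mathrm{CR}_\psi(t)-3Cl\big).$$

This proves (ii). ∎

**Remark 2 (Cost of the Linear Embedding).** The filter never enforces the known values of $|g|$, $|m|$ and $g^\top m$, whereas the estimators in part (ii) may use them. Theorem 3 shows that ignoring these constraints costs no first-order accuracy at large times, in the limit $\nu\to0$.

## V. Examples of Nonconvergence

We now construct exact EKF solutions that do not converge. Take $R=I$ and $V=\mathrm{blkdiag}(V_0\otimes I_3,I_3)$. We look for solutions with $\hat p=\hat re_3$, $F\hat x=m$, and $P$ decoupled by axis.

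Then $N=\mathrm{diag}(1,1,0)$. The third axis receives no correction, so a constant position error along it persists. On each of the first two axes, the position, velocity and gravity errors $\xi\in\mathbb R^3$ and their covariance block $P_0$ obey

$$\dot\xi=(A_0-\kappa wP_0e_1e_1^\top)\xi,\qquad\dot P_0=A_0P_0+P_0A_0^\top+V_0-wP_0e_1e_1^\top P_0, \tag{21}$$

where $A_0\xi=(\xi_2,\xi_3,0)$, $w=q/\hat r^2$ and $\kappa=\hat r/r$. Conversely, smooth solutions of (21) consistent with these relations give an EKF solution. One takes the first two coordinates of $p$ equal to the corresponding position errors and sets $a=\ddot p-g$.

**Example 1 (Constant Weights).** Fix constants $V_0\succ0$, $q>0$ and $\hat r>0$. Let $P_0$ be the stabilizing equilibrium in (21), and put $(k_1,k_2,k_3)^\top=wP_0e_1$. By the Routh criterion, the $k_i$ are positive and $\kappa:=k_3/(k_1k_2)<1$.

For this $\kappa$, the error equation has characteristic polynomial $(z+\kappa k_1)(z^2+\Omega^2)$, where $\Omega^2=\kappa k_2$. The EKF can therefore report a fixed position forever while the vehicle follows the PE circle

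$$p=\big(l\cos\Omega t,\ l\sin\Omega t,\ \hat r\big),\qquad l=\hat r\sqrt{\kappa^{-2}-1}.$$

**Proposition 1.** For every $\kappa_0\in(0,1/2)$, there are a smooth periodic motion satisfying Assumptions 1–3, smooth periodic admissible weights, and a forward-complete EKF solution such that $\hat r/r$ is a constant in $(\kappa_0,1/2)$ and $|p-\hat p|\ge1$ at all times.

*Proof.* We first construct $S_0=P_0^{-1}$ for an impulsive weight $w$. Let $\Theta(t)$ have rows $e_1^\top e^{A_0(j-t)}$, $j=0,1,2$. Thus $z=\Theta(t)\xi$ lists the position errors extrapolated to the times $0,1,2$. For $\Lambda\le-1$, $w_0>0$ and $-\frac12\le t<\frac52$, put

$$\Sigma(t)=\begin{bmatrix}1&-1/\Lambda&0\\-1/\Lambda&2/\Lambda^2&0\\0&0&1\end{bmatrix}+w_0\sum_{0\le j\le t}e_{j+1}e_{j+1}^\top,\qquad S_0=e^{-t}\Theta^\top\Sigma\,\Theta .$$

Let $w$ have a point mass $w_0e^{-j}$ at each $j=0,1,2$. Extend $S_0$ and $w$ with period 3. Choose $w_0$, independently of $\Lambda$, so large that $S_0(\frac52^-)\succeq S_0(-\frac12)$ and $(1+w_0)^{-\kappa_0}<1/5$. Then, in the sense of distributions,

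$$H:=we_1e_1^\top-\dot S_0-S_0A_0-A_0^\top S_0\succeq S_0 .$$

This inequality is linear in $(S_0,w)$. It is preserved when both are mollified and a small positive constant is added to $w$. We obtain smooth periodic data for which $P_0=S_0^{-1}$ solves (21) with $V_0=P_0HP_0\succ0$.

Let $\mathcal M(\kappa)$ be the monodromy matrix of the error equation for a constant $\kappa$. We compute its limit at $\kappa=\kappa_0$ as the smoothing and the added constant vanish. Between impulses, $z$ is constant. Across the $i$th impulse, with $\Sigma$ taken just before it,

$$\frac{dz}{d\tau}=-\kappa_0(\Sigma+\tau e_ie_i^\top)^{-1}e_iz_i,\qquad0\le\tau\le w_0 .$$

This integrates to $z\mapsto z-(1-\alpha_i)z_id_i$, where

$$\alpha_i=\big(1+w_0(\Sigma^{-1})_{ii}\big)^{-\kappa_0},\qquad d_i=\frac{\Sigma^{-1}e_i}{(\Sigma^{-1})_{ii}} .$$

Explicitly, $d_1=(1,\Lambda/2,0)$, $d_2=\big(\frac1{(1+w_0)\Lambda},1,0\big)$ and $d_3=e_3$. Also $\alpha_1=(1+2w_0)^{-\kappa_0}$ and $\alpha_3=(1+w_0)^{-\kappa_0}$, while $\alpha_2$ has order $|\Lambda|^{-2\kappa_0}$.

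Let $M$ be the composition of the three maps. Its third row and column vanish except for $M_{33}=\alpha_3$. As $\Lambda\to-\infty$, the entries $M_{11},M_{22}$ stay bounded and $M_{12}\to0$. Since $\kappa_0<1/2$,

$$M_{21}=-\tfrac12\alpha_2(1-\alpha_1)\Lambda\to+\infty .$$

The values of a quadratic polynomial at $0,1,2$ are obtained from its values at $3,4,5$ by the matrix

$$Y=\begin{bmatrix}10&-15&6\\6&-8&3\\3&-3&1\end{bmatrix},\qquad\det Y=1 .$$

The limiting monodromy is similar to $Y^{-1}M$. Expanding in the $(2,1)$ entry,

$$\det(I+Y^{-1}M)=\det(Y+M)=\big(15\alpha_3-3+o(1)\big)M_{21}+O(1)\to-\infty .$$

Fix $\Lambda$, and then the smoothing, so that $\det(I+\mathcal M(\kappa_0))<0$.

For $\kappa=1/2$, the derivative of $\xi^\top S_0\xi$ is $-\xi^\top H\xi$. All multipliers then lie in the open unit disk, so $\det(I+\mathcal M(1/2))>0$. By continuity, some $\kappa\in(\kappa_0,1/2)$ admits a nonzero solution with $\xi(t+3)=-\xi(t)$. Its component $\xi_1$ is not identically zero, since that would force $\xi=0$.

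Let $\hat r(t)$ be the unique positive solution of $\hat r=\kappa\sqrt{\xi_1^2+(1+\hat r)^2}$. It is smooth and has period 3. Set $p=(\xi_1,0,1+\hat r)$ and $q=w\hat r^2$. The errors $\xi$, $0$ and $(1,0,0)$ on the three axes give the required EKF solution. The bearings at $t$ and $t+3$ are noncollinear whenever $\xi_1(t)\ne0$, so this periodic motion is PE. ∎

## VI. Conclusion

For bounded single-bearing motions that are PE and stay away from the landmark, a forward-complete EKF solution with exact data can fail in only two ways. Either its range estimate is unbounded, or the ratio of estimated to true range has lower limit at most 1/2. With known range bounds, one scalar state excludes both failures. Under small white noise, the same filter approaches the Cramér–Rao bound from every initial condition, so global convergence need not cost first-order accuracy.

Unlike the observer of [1], the guarded filter needs range bounds, and we have not proved a transient bound that is linear in the initial error. The analysis is in continuous time and assumes unbiased sensors. Sampled implementations and filters that keep the attitude on $\mathrm{SO}(3)$ remain to be studied.
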